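# LZ78 Filtering with Growing Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discrete filter induced by the LZ78 Sequential Probability Assignment (SPA) when its lookahead $l$ grows with the data length $n$. We show that the filter is universal for all stationary sources if $l=o(\log n)$, and that further lookahead is harmful. For Markov sources with positive transition probabilities, the excess loss has exact order $\min\{1,l/\log n\}$, up to a vanishing term and apart from degenerate cases. For the classical LZ78 SPA and $\log n\ll l\ll n$, the filter loses everything it has learned about such a source: its conditional distribution for the current noisy symbol converges to the uniform distribution. On a binary symmetric channel it then corrects a vanishing fraction of the errors. The cause is that two LZ78 parsings that differ in one symbol merge again, with probability tending to one, after the same number of phrases.

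## I. Introduction

A discrete filter with lookahead $l$ estimates the channel input $X_t$ from the outputs $Z^{t+l}$. If the source is known, more lookahead can only help. If it is unknown, one can replace the law of the outputs by a universal SPA and respond as though that were the truth. Yan, Jeong, Sagan and Weissman [1] proved that this gives a universal filter for each fixed $l$, and proposed the LZ78 SPA [2], [3] as a practical choice. We ask whether more lookahead also helps the LZ78 filter, and what that filter converges to when the lookahead is long.

The closest earlier result is [1, Thm. III.7], which bounds the excess loss by a constant times $\sqrt{(l+1)D(P_{Z^{n+l}}\|Q_{Z^{n+l}})/n}$. Bounds for growing lookahead are left open there. The bound permits $l=o(\log n)$ when the redundancy is $O(1/\log n)$, the rate known for LZ78 on memoryless and Markov data [4], [5]. Stationary sources have no common redundancy rate [6], so it provides no growing lookahead that works for all of them. Other filters and denoisers have been built from incremental parsing [7], general lossless codes [8], bidirectional models [9] and context counts [10]. The sensitivity of LZ78 to a single symbol has been studied in the worst case, where it can be large [11]. Here the difficulty turns out to be its insensitivity on typical data.

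Our main contribution is to identify $\log n$ as the lookahead at which the LZ78 filter stops being universal, and to determine its limit beyond that scale.

Section II defines the filter. Section III proves universality below the threshold. Section IV gives the order of the excess loss and the collapse to the uniform distribution. Section V gives examples, and Section VI concludes. The main text has statements and proof sketches, and the Appendices have complete proofs.

## II. Problem Setting

### A. Notation and Definitions

A stationary source $\mathbf X$ passes through a memoryless channel with invertible matrix $\Pi$, producing $\mathbf Z$. All alphabets are finite, and the output alphabet $\mathcal A$ has size $A\ge2$. The loss $\Lambda$ takes values in $[0,\Lambda_{\max}]$. The Bayes response to a vector $\mathbf v$ is $\hat X_B(\mathbf v)=\arg\min_{\hat x}\sum_x\Lambda(x,\hat x)\mathbf v(x)$.

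- $P$ is the law of $Z_1^\infty$, and $P(v)$ is the probability that it begins with the word $v$.
- $v_{(i)}$ is $v$ with its last $i$ letters deleted.
- $\mathsf U$ is the uniform distribution on $\mathcal A$. Logarithms are natural.
- Inside probabilities and expectations, the time $t$ is uniform on $\{1,\dots,n\}$ and independent of the data.

LZ78 cuts a sequence into phrases $\Phi_1,\Phi_2,\dots$, each the shortest continuation that is not an earlier phrase. The tree $T_m$ consists of the empty word and the first $m$ phrases. The set $\mathcal L_m$ of *leaves* consists of the words $v\notin T_m$ with $v_{(1)}\in T_m$. These are the possible values of $\Phi_{m+1}$. Let $N_m(v)$ count the phrases among the first $m$ that have prefix $v$.

**Definition II.1** (LZ78 SPA [3]). Fix $\gamma>0$. If $z^{t-1}$ consists of $m$ complete phrases followed by $u\in T_m$, then
$$Q(a\mid z^{t-1})=\frac{N_m(ua)+\gamma}{\sum_bN_m(ub)+A\gamma}.$$
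We write $m(t)$ and $u_t$ for these $m$ and $u$. The *classical* SPA [12], [13] has $\gamma=1/(A-1)$.

**Definition II.2** (LZ78 filter [1, (16), (18)]). For lookahead $l=l_n$, let
$$Q_t(a)=\frac{Q(Z^{t-1}aZ_{t+1}^{t+l})}{\sum_bQ(Z^{t-1}bZ_{t+1}^{t+l})},\qquad \hat X_t=\hat X_B\big(\Pi(\cdot,Z_t)\odot\Pi^{-\top}Q_t\big),$$
where $\odot$ is the entrywise product.

The optimal filter uses in place of $Q_t$ the true law $P_t$ of $Z_t$ given $(Z^{t-1},Z_{t+1}^{t+l})$. Let $L(p,q)$ be the expected loss of the rule $z\mapsto\hat X_B(\Pi(\cdot,z)\odot\Pi^{-\top}q)$ when the output has law $p$. The normalized excess loss is
$$\mathcal E_n=\mathbb E\,[L(P_t,Q_t)-L(P_t,P_t)].$$

### B. Properties

By [1, Lemma A.2], there is a constant $C_1(\Pi)$ with
$$0\le L(p,q)-L(p,p)\le C_1(\Pi)\Lambda_{\max}\|p-q\|_1.\tag{1}$$
The first $n$ symbols of any sequence meet at most $\nu_n=(1+o(1))\,n\log A/\log n$ phrases [2].

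Every nonempty $u\in T_m$ satisfies $\sum_bN_m(ub)=N_m(u)-1$. So the probability that $Q$ gives to a nonempty $v\in T_m\cup\mathcal L_m$ at the start of phrase $m+1$ is
$$q_m(v)=\frac{N_m(v)+\gamma}{m+A\gamma}\prod_{i=1}^{|v|-1}g\big(N_m(v_{(i)})\big),\qquad g(s)=\frac{s+\gamma}{s-1+A\gamma}.\tag{2}$$
Put $q_m(\emptyset)=1$. A string made of $m$ complete phrases and a remainder $v$ has probability
$$q_m(v)\ \prod_{j=0}^{m-1}\frac{\gamma}{j+A\gamma}\ \prod_{x\in T_m\setminus\{\emptyset\}}\ \prod_{s=1}^{N_m(x)-1}g(s).\tag{3}$$
For the classical SPA, $g\equiv1$.

## III. Universality with Sublogarithmic Lookahead

**Theorem III.1** (Universality). *For every $\gamma>0$, every stationary source and every $l_n=o(\log n)$, we have $\mathbb E\|Q_t-P_t\|_1\to0$ and $\mathcal E_n\to0$.*

Most lookahead windows lie inside one phrase. There $Q_t$ is close to a counting estimator for a two-sided context. We bound the log loss of this estimator context by context, adapting the argument of [13]. No redundancy rate is needed.

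## IV. Excess Loss with Longer Lookahead

We call $\mathbf X$ a *positive Markov source* if it is a stationary Markov chain, all transitions within its support have positive probability, and every output letter has positive probability. The process $\mathbf Z$ is then hidden Markov, and $\Pi$ may have zero entries.

The *blind rule* is $z\mapsto\hat X_B(\Pi(\cdot,z)\odot\Pi^{-\top}\mathsf U)$. It uses no context and does not depend on the source. In statements about loss, we assume that its $A$ Bayes responses are unique. Then $L(p,q)=L(p,\mathsf U)$ for all $q$ near $\mathsf U$. Define
$$\psi(p)=L(p,\mathsf U)-L(p,p),\qquad \Psi=\mathbb E\,\psi\big(P_{Z_0\mid Z_{-\infty}^{-1},Z_1^\infty}\big).$$
Thus $\Psi$ is the amount by which the optimal denoiser improves on the blind rule.

### A. The Order of the Excess Loss

**Theorem IV.1** (Exact order). *For every $\gamma>0$ and every positive Markov source there is $c>0$ such that, if $l_n\le n$ and $l_n/\log n\to\lambda\in[0,\infty]$, then*
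$$c\,\Psi\min\{1,\lambda\}\le\liminf_n\mathcal E_n\le\limsup_n\mathcal E_n\le\Lambda_{\max}\min\{1,\lambda\log A\}.$$

A fraction of order $\min\{1,\lambda\}$ of the windows contain the end of a phrase. In a positive fraction of these, all $A$ candidates for $Z_t$ give the same phrase boundaries and nearly the same value of (3). The filter then acts as the blind rule. For the upper bound, we show that the filter remains asymptotically optimal on windows lying well inside a phrase.

Passing to subsequences and using Theorem III.1 gives the following.

**Corollary IV.2** (Threshold). *Suppose some positive Markov source has $\Psi>0$, and let $l_n\le n$. For every $\gamma>0$, the LZ78 filter is universal for stationary sources if and only if $l_n=o(\log n)$.*

### B. Collapse to the Blind Rule

**Theorem IV.3** (Collapse). *Let $\gamma=1/(A-1)$, $l_n/\log n\to\infty$ and $l_n/n\to0$. For every positive Markov source,*
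$$\mathbb E\|Q_t-\mathsf U\|_1\to0,\qquad\text{and hence}\qquad \mathcal E_n\to\Psi.$$

The proof follows the parsings produced by two candidates for $Z_t$. We measure the distance between their $j$-th phrase boundaries in units of self-information. This distance stays within a constant of a martingale, and zero is absorbing. As in gambler's ruin, it is eventually absorbed. The parsings then have a common boundary and equal numbers of phrases, so (3) gives them asymptotically equal probabilities.

## V. Examples and Discussion

Take the binary symmetric channel with crossover probability $\delta\in(0,1/2)$ and Hamming loss. The blind rule is $\hat X_t=Z_t$. The constant source $X_t\equiv0$ is positive Markov with $\Psi=\delta$, so Corollary IV.2 applies. On this source the classical LZ78 filter has error rate tending to $0$ with no lookahead, and to $\delta$ with lookahead $\log^2n$.

The experiment of [1] uses a two-state Markov source and three output letters. The value $\gamma=1/2$ suggested there is then the classical one. For the channel matrix of [1], $\Pi^{-\top}\mathsf U$ is the point mass at the padding letter $0$. In the range of Theorem IV.3, the estimate therefore converges to a letter that the source never emits. The simulations in [1] use a pretrained tree with shifting and pruning, and our theorems do not cover that variant.

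For the filter of Definition II.2, the remedy is to discard data. When the available lookahead grows, it suffices to use a part of it that tends to infinity and is $o(\log n)$. By Theorem III.1 and martingale convergence, this attains the optimal denoising loss for every stationary source.

## VI. Conclusion

The LZ78 filter is universal with lookahead $o(\log n)$. On positive Markov sources its excess loss grows linearly on the scale $\log n$, and in the classical case the filter ends at the blind rule. We have not determined the limiting excess loss for finite $\lambda>0$, its limit beyond the logarithmic scale for other $\gamma$, or its limit when $l$ is proportional to $n$. Theorem IV.1 gives its order in all three cases.

## Appendix A: Proof of Theorem III.1

Call $(u_t,w_t)$, with $w_t=Z_{t+1}^{t+l}$, the *key* of $t$. Call $t$ *interior* if $Z_t^{t+l}$ lies within one phrase. Put
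$$n_t(a)=N_{m(t)}(u_taw_t),\qquad n_t=\sum_an_t(a),\qquad R_t(a)=\frac{n_t(a)+1}{n_t+A}.$$
None of these depends on $Z_t$. We use three counting facts.

- The count $n_t(a)$ is the number of earlier interior times with the same key and with symbol $a$.
- The interior times up to $n$ have at most $\nu_n$ keys. Indeed, $u_tZ_tw_t$ is a prefix of a phrase, so it is itself a phrase, and it determines the key.
- At most $l\nu_n$ times up to $n$ are not interior.

**Lemma A.1.** $\|Q_t-R_t\|_1\le C(l+1)/(n_t+A)$, *where $C$ depends only on $A$ and $\gamma$.*

*Proof.* Write $m=m(t)$, $v=u_taw_t$ and $N=n_t(a)$. Then $Q_t(a)$ is proportional to
$$\omega(a)=\Big(\sum_bN_m(u_tb)+A\gamma\Big)\,Q(aw_t\mid Z^{t-1}).$$
If $v\in T_m\cup\mathcal L_m$, then $\omega(a)=(N+\gamma)\prod_{i=1}^lg(N_m(v_{(i)}))$. Since $N_m(v_{(i)})\ge N+i$,
$$\frac N{N+A\gamma}\le g\big(N_m(v_{(i)})\big)\le\frac{N+i+A\gamma}{N+i-1+A\gamma}.$$
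Bernoulli's inequality and telescoping give $N-lA\gamma\le\omega(a)\le N+l+A\gamma$.

Otherwise $N=0$, and the same upper bound applied to the leaf that is a prefix of $v$ gives $\omega(a)\le l+A\gamma$. In both cases $|\omega(a)-n_t(a)-1|=O(l+1)$. Normalizing proves the lemma. ∎

**Lemma A.2.** *Let $\mathcal K_n$ be a deterministic set of keys, and suppose that $\Pr\big((u_t,w_t)\in\mathcal K_n,\ t\text{ not interior}\big)\to0$. Then $\mathbb E\big[\|R_t-P_t\|_1;\ (u_t,w_t)\in\mathcal K_n\big]\to0$.*

*Proof.* Fix $k$ and $\delta\in(0,1)$. Let $p_t$ be the law of $Z_t$ given $Z_{t-k}^{t-1}$ and $Z_{t+1}^{t+\min(k,l)}$, with $p_t=\mathsf U$ for $t\le k$. Let $S_t=(1-\delta)R_t+\delta\mathsf U$ if the key is in $\mathcal K_n$, and $S_t=p_t$ otherwise.

Consider the $r$ interior times having a given key $(u,w)\in\mathcal K_n$ with $|u|\ge k$. Along them $p_t$ is constant and $R_t$ is Laplace's rule. The log loss of Laplace's rule exceeds that of any constant distribution by at most $(A-1)\log(r+1)$. By concavity, the sum of these terms over all keys is at most $(A-1)\nu_n\log(1+n/\nu_n)=o(n)$.

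The other times with key in $\mathcal K_n$ have probability at most $k\nu_n/n+o(1)\to0$, and $S_t\ge\delta/A$ on them. Hence
$$\mathbb E\log\frac{p_t(Z_t)}{S_t(Z_t)}\le\log\frac1{1-\delta}+o(1).$$
Let $H_{k,l}=H(Z_0\mid Z_{-k}^{-1},Z_1^l)$. Since $S_t$ is a function of $(Z^{t-1},Z_{t+1}^{t+l})$,
$$\mathbb E\,D(P_t\|S_t)\le\sup_j\big(H_{k,\min(k,j)}-H_{\infty,j}\big)+\log\frac1{1-\delta}+o(1).$$
The supremum tends to zero as $k\to\infty$. Each of its terms does, and those with $j,k\ge k_0$ are at most $H_{k_0,k_0}-H_{\infty,\infty}$. Apply Pinsker's inequality, and let $k\to\infty$ and $\delta\to0$. ∎

**Proof of Theorem III.1.** Since $l\nu_n/n\to0$, Lemma A.2 applies to the set of all keys. Choose integers $K_n$ with $l_n+1\ll K_n\ll\log n$. Each key has at most $K_n$ interior times with $n_t<K_n$, so $\Pr(n_t<K_n)\le(l+K_n)\nu_n/n\to0$. Lemma A.1 and (1) finish the proof. ∎

## Appendix B: The LZ78 Tree of a Positive Markov Source

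From now on, constants may depend on the source, the channel and $\gamma$. We write $O_P(1)$ for a tight family of random variables.

### Basic estimates

Choose $\kappa\ge1$ so that every transition probability of $\mathbf X$ is within a factor $\kappa$ of the stationary probability of its destination. Given the inputs and outputs up to any stopping time, the future output then has a density in $[1/\kappa,\kappa]$ with respect to $P$. In particular,
$$\kappa^{-1}\le\frac{P(uv)}{P(u)P(v)}\le\kappa,\qquad e^{-\beta}\le\frac{P(ua)}{P(u)}\le e^{-\alpha},\tag{4}$$
where $\eta=\min_aP(a)/\kappa$, $e^{-\beta}=\eta$ and $e^{-\alpha}=1-\eta$.

Let $\mathbf Z^{(a)}$ be $\mathbf Z$ with $Z_t$ replaced by $a$. By (4), changing one letter changes the probability of a word by a bounded factor. Therefore
$$\Pr\big((t,\mathbf Z^{(a)})\in\cdot\,\big)\le C\,\Pr\big((t,\mathbf Z)\in\cdot\,\big).\tag{5}$$

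If $|\Phi_{m+1}|>s$, its first $s$ letters form a word of $T_m$. This has probability at most $\kappa(m+1)e^{-\alpha s}$. So for $C_0=3/\alpha$, with probability tending to one, the first $2n$ phrases all have length at most $C_0\log n$. Thus for any events $B_m$,
$$\Pr(B_{m(t)})\le\frac{C_0\log n}n\sum_{m<\nu_n}\Pr(B_m)+o(1).\tag{6}$$
Tightness and convergence in probability as $m\to\infty$ therefore carry over to $m=m(t)$. The same length bound gives $n/(m(t)\log n)=O_P(1)$.

### A Poisson construction

Continuous-time embeddings of digital trees go back to [14]. Our phrases are dependent, so we combine such an embedding with rejection sampling.

Take a Poisson process of points $(\tau,w,y)\in[0,\infty)\times\mathcal A^{\mathbb N}\times[0,\kappa]$ with intensity $d\tau\,P(dw)\,dy$, and examine them in order of $\tau$. Let $f$ be the density of the future output given the phrases generated so far. Accept a point if $y\le f(w)$, and take the leaf that is a prefix of $w$ as the next phrase.

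This generates the phrases of $\mathbf Z$ with their correct law, and acceptances occur at rate one. The event $\mathcal G_m$ that the $m$-th acceptance occurs in $[m/2,2m]$ has probability tending to one.

Points with $y\le1/\kappa$ are always accepted. Call them *sure*. Once $v_{(1)}$ is in the tree, each sure point with prefix $v$ increases the count of $v$ by one. Define
$$\xi_m(v)=-\log\big(mP(v)\big),\qquad J_i=\Big(\frac m{2i+4},\frac m{2i+2}\Big].$$
Say that $v$ is *built* if, for each $0\le i<|v|$, the interval $J_i$ contains a sure point with prefix $v_{(i)}$. On $\mathcal G_m$, built words belong to $T_m$. By (4) and $e^{-x}\le1/x$,
$$\Pr(v\text{ is not built})\le\sum_{i<|v|}\frac{2\kappa(i+1)(i+2)e^{-\alpha i}}{mP(v)}\le Ce^{\xi_m(v)}.\tag{7}$$

Let $W\sim P$ be independent of the Poisson process. We write $\Pr_W$ and $\mathbb E_W$ for averages over $W$ alone, and $\phi_m(w)$ for the prefix of $w$ in $\mathcal L_m$.

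**Lemma B.1** (Self-averaging). *Fix a word $u$, and let $E_m(W)$ be events of the Poisson process. Suppose that, for each fixed $r$, $E_m(W)$ coincides up to probability $o(1)$ with an event determined by the points whose strings share their first $r$ letters with $W$ or $uW$. Then $\Pr_W(E_m(W))-\Pr(E_m(W))\to0$ in $L^1$.*

*Proof.* For two independent copies of $W$, the relevant sets of strings are disjoint except with probability $4e^{-\alpha(r-|u|)}$. Disjoint sets carry independent points. So this number bounds the variance of $\Pr_W$ of the approximating event. Let $m\to\infty$ and then $r\to\infty$. ∎

**Lemma B.2** (Size of a leaf). *There is $C$ such that for every fixed word $u$, with probability tending to one,*
$$u\in T_m\qquad\text{and}\qquad\mathbb E_W\big|\xi_m(\phi_m(uW))\big|^5\le C.$$

*Proof.* The first claim follows from (7). Write $\xi=\xi_m(\phi_m(uW))$.

The number of points with $\tau\le2m$ and prefix $u$ is Poisson with mean $2\kappa mP(u)$. So with probability tending to one, at most $3A\kappa mP(u)$ leaves extend $u$. By (4), a leaf with $\xi_m>x$ is a prefix of $uW$ with probability at most $\kappa e^{-x}/(mP(u))$. Hence $\Pr_W(\xi>x)\le3A\kappa^2e^{-x}$ for all $x$.

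For the lower tail, note that $\xi\ge-\log m$. For an integer $0\le x\le\log m$, let $v_x$ be the longest prefix of $uW$ with $\xi_m(v_x)\le-x$. On $\mathcal G_m$,
$$\Pr\nolimits_W(\xi\le-x)\le\rho_x:=\Pr\nolimits_W(v_x\text{ is not built}),$$
and $\mathbb E\rho_x\le Ce^{-x}$ by (7).

For fixed $x$ we have $|v_x|\to\infty$. The conditions on prefixes shorter than a fixed $r$ then correspond to a vanishing tail of the series in (7), so Lemma B.1 applies to $\rho_x$. By dominated convergence, $\sum_x(x+1)^5|\rho_x-\mathbb E\rho_x|\to0$ in $L^1$. This bounds the fifth moment by a constant independent of $u$. ∎

Taking $u$ empty and using (6) gives
$$\xi_{m(t)}(\Phi_{m(t)+1})=O_P(1).\tag{8}$$

**Lemma B.3** (Prescribed leaves). *For all $K,\theta>0$ there are $i_0$ and $c>0$ with the following property. Let $\mathcal S$ consist of at most $A$ words with $|\xi_m|\le K$. Suppose that after the last $i_0$ letters of each are deleted, none is a prefix of another. Then there is an event of probability at least $c$ on which, if $\mathcal G_m$ holds, every $v\in\mathcal S$ satisfies*
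$$v\in\mathcal L_m,\qquad N_m(v_{(i)})\ge\theta i^2\quad(1\le i<|v|).$$

*Proof.* Let $V$ be the set of strings with a prefix in $\mathcal S$, so $P(V)\le Ae^K/m$. Choose $i_0$ with $e^{\alpha i_0}\ge2Ae^{2K}$.

For $v\in\mathcal S$ and $i\ge1$, the strings outside $V$ with prefix $v_{(i)}$ have mass at least $\eta P(v_{(i)})\ge\eta e^{\alpha i-K}/m$. For $i<i_0$, this is because only the extensions of $v$ are removed. For $i\ge i_0$, it is because $P(V)\le P(v_{(i)})/2$ and $\eta\le1/2$.

Consider the event that both of the following hold:

1. No point with $\tau\le2m$ has its string in $V$.
2. For each $v\in\mathcal S$ and $1\le i<|v|$, the interval $J_i$ contains at least $\theta i^2$ sure points outside $V$ with prefix $v_{(i)}$.

On $\mathcal G_m$ this implies the conclusion, by induction from the root. The counts in condition 2 are Poisson, with means at least
$$\mu_i=\frac{\eta e^{\alpha i-K}}{2\kappa(i+1)(i+2)}.$$
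They are independent of condition 1. Increasing events of a Poisson process are positively correlated [15, Thm. 20.4]. So the event has probability at least
$$e^{-2\kappa Ae^K}\prod_{i\ge1}\Pr\big(\mathrm{Poisson}(\mu_i)\ge\theta i^2\big)^A.$$
This is positive, because the exponential growth of $\mu_i$ makes the failure probabilities summable. ∎

**Lemma B.4** (Bringing boundaries together). *Fix $B\ge\beta$. For a nonempty word $u$, let $y$ be the shortest prefix of $W$ with $\xi_m(uy)\ge0$. Let $y'$ be the shortest prefix of $W$ with $|y'|\ge|y|$ and $\xi_m(y')\ge-B$. There is $c>0$, independent of $u$, such that with probability tending to one,*
$$\Pr\nolimits_W\big(\phi_m(uW)=uy,\ \phi_m(W)=y'\big)\ge c.$$

*Proof.* By (4) and $P(y)\ge P(uy)$, both $uy$ and $y'$ have $|\xi_m|\le B$ for large $m$. Their lengths tend to infinity. The strings $uW$ and $W$ agree in their first $r$ letters only if $W$ begins periodically with $u$, which has probability at most $e^{-\alpha r}$.

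So Lemma B.3, with $\theta=1$, applies to $\{uy,y'\}$ for a set of $W$ of probability tending to one. In the event constructed there, the conditions on prefixes shorter than a fixed $r$ fail with probability $o(1)$. Lemma B.1 gives the claim. ∎

## Appendix C: Proof of Theorem IV.1

### Lower bound

Assume $\lambda>0$. Put
$$m_0=\Big\lfloor\frac n{2C_0\log n}\Big\rfloor,\qquad d_n=\Big\lfloor\min\Big\{l,\frac{\log n}{3\beta}\Big\}\Big\rfloor.$$
With probability tending to one, the first $m_0+1$ phrases end by time $n$.

For $m_0/2\le m\le m_0$, let $\mathcal V_m$ be the complete prefix code of minimal words with $\xi_m\ge0$. Its words have length at least $2d_n$ and at most $O(\log n)$. For $v\in\mathcal V_m$ and $i_0\le d\le d_n$, write $v=uzw$, where $z$ is a letter and $|w|=d$. By (4), the set $\mathcal S=\{uaw:a\in\mathcal A\}$ satisfies Lemma B.3 with a constant $K$.

Let $E_{m,v,d}$ be the event that the following all occur:

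1. $T_m$ satisfies the conclusion of Lemma B.3.
2. $\Phi_{m+1}=v$.
3. None of the next $\nu_{2n}$ phrases has a prefix in $\mathcal S$.

The successive conditional probabilities are at least $c-o(1)$, $P(v)/\kappa$ and $(1-\kappa Ae^K/m)^{\nu_{2n}}$. Since $\nu_{2n}=O(m)$,
$$\Pr(E_{m,v,d})\ge c_\theta P(v).\tag{9}$$

Suppose this event occurs, and that the position $t$ of $z$ is at most $n$. Up to time $t+l$, the parsings of the sequences $\mathbf Z^{(a)}$ agree except that phrase $m+1$ is $uaw$. This is because their trees differ only in $\mathcal S$, which no later phrase reaches.

Let $N^\circ$ be the counts from all the other complete phrases. Under candidate $a$, the counts exceed $N^\circ$ by one exactly on the prefixes of $uaw$. Since $|\log g(s)|=O(1/s)$, each nonempty proper prefix $x$ changes the logarithm of (3) by $O(1/N^\circ(x))$. The word $uaw$ itself has count one and contributes an empty product. The total change is $O(\sum_i1/(\theta i^2))=O(1/\theta)$.

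Thus $\|Q_t-\mathsf U\|_1=O(1/\theta)$. Fix $\theta$ so large that $Q_t$ induces the blind rule, and call any time at which it does so *blind*.

Let $p_t^{(k)}$ be the law of $Z_t$ given its $k$ neighbours on each side. The function $\psi$ is nonnegative and Lipschitz. Since $l\to\infty$, martingale convergence gives
$$\mathcal E_n\ge\mathbb E[\psi(P_t);\,t\text{ blind}]\ge\mathbb E[\psi(p_t^{(k)});\,t\text{ blind}]-\epsilon_k-o(1),$$
where $\epsilon_k\to0$ as $k\to\infty$.

For $d\ge k$ and large $n$, the value of $\psi(p^{(k)})$ at the position of $z$ is determined by $v$ and $d$. Call it $\psi_{v,d}$. Events $E_{m,v,d}$ that occur together give different times. Hence by (9),
$$\mathbb E[\psi(p_t^{(k)});\,t\text{ blind}]\ge\frac{c_\theta}n\sum_{m_0/2\le m\le m_0}\ \sum_{v\in\mathcal V_m}P(v)\sum_{d=i_0+k}^{d_n}\psi_{v,d}-o(1).$$

The two inner sums give the expected sum of $\psi(p_s^{(k)})$ over a random interval of length $d_n-O(1)$ within the first $O(\log n)$ positions of $\mathbf Z$. By the ergodic theorem and boundedness, the largest deviation of a partial sum from its mean over these positions is $o(\log n)$ in $L^1$. So the inner sums equal $d_n(\mathbb E\psi(p^{(k)})+o(1))$, uniformly in $m$. It follows that
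$$\liminf_n\mathcal E_n\ge c\min\{1,\lambda\}\,\mathbb E\psi(p^{(k)})-\epsilon_k,$$
with $c$ independent of $k$ and $\lambda$. Let $k\to\infty$.

### Upper bound

The bound $\Lambda_{\max}$ is trivial, so assume $\lambda<\infty$. Let $\mathcal K_n$ be the set of keys with $P(u)P(w)\ge(\log n)^7/n$. For large $n$, each such key has $P(uaw)\ge(\log n)^6/n$ for all $a$.

There are $O(n\log n)$ words $v$ with $P(v)\ge(\log n)^6/n$, each of length $O(\log n)$. Put $m_1=\lceil n/\log^2n\rceil$, and cut $(0,m_1/2]$ into $|v|$ equal intervals. The number of sure points in the $i$-th interval that share their first $i$ letters with $v$ is Poisson with mean at least $c\log^3n$. By a Chernoff bound and a union bound, with probability tending to one, all these words have $N_{m_1}(v)\ge\log^2n$.

Also $\Pr(m(t)<m_1)\to0$. So outside an event of vanishing probability, a time with key in $\mathcal K_n$ is interior and has $n_t\ge\log^2n$. By Lemmas A.1 and A.2 and by (1), such times contribute $o(1)$ to $\mathcal E_n$.

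Now suppose that the key is not in $\mathcal K_n$, and that the current phrase continues for more than $l+\sqrt{\log n}$ letters after $t$. By (4), that phrase has probability at most $\kappa e^{-\alpha\sqrt{\log n}}(\log n)^7/n$. By (8), this happens with vanishing probability. The remaining times have probability at most $(l+\sqrt{\log n}+1)\nu_n/n\to\lambda\log A$, and each costs at most $\Lambda_{\max}$. ∎

## Appendix D: Proof of Theorem IV.3

The first lemma uses the Lyapunov function method of Lamperti [16].

**Lemma D.1** (Absorption). *Let $(\Delta_j,M_j)_{1\le j\le k}$ be adapted to $(\mathcal F_j)$, and let $M_j-M_1$ be a martingale. Suppose that $\Delta_j=0$ implies $\Delta_{j+1}=0$, and that*

- *(a) $|M_j-\Delta_j|\le C$;*
- *(b) $\mathbb E[\,|\Delta_{j+1}-\Delta_j|^5\mid\mathcal F_j]\le C$;*
- *(c) $\Pr\big(|\Delta_{j+1}|\le(|\Delta_j|-2C-1)^+\mid\mathcal F_j\big)\ge c>0$.*

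*Then $\Pr(\Delta_k\ne0\mid\mathcal F_1)\le C'(1+|\Delta_1|)^{1/2}k^{-1/4}$, where $C'$ depends only on $C$ and $c$.*

*Proof.* Condition on $\mathcal F_1$. Let $\tau$ be the absorption time, and let $f(x)=(1+x^2)^{1/4}$.

The increment $\delta=M_{j+1}-M_j$ has conditional mean zero and bounded fifth moment. If $|M_j|\ge3C+1$, then (a) and (c) show that its conditional variance is at least $c$.

For large $|x|$, we have $f''(x)\le-|x|^{-3/2}/5$. The remainder after the second-order expansion of $f(x+\delta)$ is $O(|x|^{-5/2}|\delta|^3)$ when $|\delta|\le|x|/2$. Otherwise it is $O(|\delta|^3)=O(x^{-2}|\delta|^5)$. Hence there are $R,c'>0$ such that
$$\mathbb E[f(M_{j+1})-f(M_j)\mid\mathcal F_j]\le-c'f(M_j)^{-3}\quad\text{when }|M_j|>R.$$

When $|M_j|\le R$, the drift is bounded. Repeated use of (c) then gives absorption within a bounded number of steps, with probability bounded below. So the expected number of such $j<\tau$ is bounded. Summing the drifts gives, for $j\le k$,
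$$\mathbb Ef(M_{j\wedge\tau})+c'\sum_{i<j}\mathbb E[f(M_i)^{-3};\tau>i]\le F:=f(M_1)+O(1).$$
By Hölder's inequality, $\Pr(\tau>k)^4\le F^3\,\mathbb E[f(M_i)^{-3};\tau>i]$ for each $i<k$. Summing over $i$ gives $(k-1)\Pr(\tau>k)^4\le F^4/c'$. ∎

Fix distinct letters $a,b$, and write $m=m(t)$ and $\xi=\xi_m$. The *frozen parsing* of $\mathbf Z^{(a)}$ starts at the beginning of the phrase containing $t$ and cuts off successive words of $\mathcal L_m$, without updating the tree. Let $t\le s_1^a<s_2^a<\cdots$ be its boundaries, and define $s_j^b$ likewise.

**Lemma D.2** (Merging). $\displaystyle\lim_{k\to\infty}\limsup_{n\to\infty}\Pr(s_k^a\ne s_k^b)=0.$

*Proof.* Given $t$, the boundaries are stopping times for the filtration of $(\mathbf X,\mathbf Z)$. Let $\mathcal F_j$ be the history, including $t$, up to time $\sigma_j=\max(s_j^a,s_j^b)$. Define
$$\imath(s)=-\log P(Z_{t+1}^s),\qquad \Delta_j=\imath(s_j^a)-\imath(s_j^b).$$
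By (4), $|\Delta_j|\ge\alpha|s_j^a-s_j^b|$. So $\Delta_j=0$ exactly when the boundaries coincide, and zero is absorbing.

Fix $k$. We may assume that $T_m$ satisfies Lemma B.2 for the empty word. This event is known before time $t$, and its probability tends to one by (6). Set
$$M_j=\Delta_1+\mathbb E[\Delta_k-\Delta_1\mid\mathcal F_j].$$

*Step 1: tightness.* Let $v^a$ be the first frozen phrase under $a$. By (5) and (8), $\xi(v^a)=O_P(1)$. By (4),
$$\imath(s_1^a)=\log m+\log P(u_t)+\xi(v^a)+O(1).$$
Thus $\Delta_1$ is tight.

Each later frozen phrase $v$ increases $\imath$ by $\log m+\xi(v)+O(1)$. By Lemma B.2, $\xi(v)$ has bounded fifth moment given the history at the start of $v$. So $\Delta_j-\Delta_1$ and $M_j-M_1$ are bounded in $L^5$ as $n\to\infty$.

In particular, the word $u$ lying between the two $j$-th boundaries has tight length. By (6), with probability tending to one, $u$ is empty or $T_m$ satisfies Lemmas B.2 and B.4 for $u$. This event is in $\mathcal F_j$, and we verify (a)–(c) on it. They are trivial if $u$ is empty, so assume it is not.

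*Step 2: condition (b).* Let $W$ be the output after $\sigma_j$. Given $\mathcal F_j$, its density lies in $[1/\kappa,\kappa]$. The next phrases of the two parsings are $\phi_m(uW)$ and $\phi_m(W)$. Lemma B.2 gives (b), with a constant independent of $u$ and $k$.

*Step 3: condition (a).* Start a frozen parsing just after a time $s$ with $X_s=x$. Let $h_i(x)$ be the expectation of
$$-\log P(\text{concatenation of its first }i\text{ phrases})-i\log m.$$
Let $\Gamma(x,\cdot)$ be the law of the input at its first boundary. By (4) and Lemma B.2, $\|h_i-\Gamma h_{i-1}\|_\infty$ is bounded by a constant.

Every row of $\Gamma$ dominates $1/\kappa$ times the corresponding law for a stationary start. So $\Gamma$ contracts the oscillation $\max h-\min h$ by the factor $1-1/\kappa$. The oscillation of $h_i$ is therefore bounded uniformly in $i$.

For $j<k$, the conditional expectation of $\imath(s_k^a)$ at time $s_{j+1}^a$ is, by (4),
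$$\imath(s_{j+1}^a)+(k-j-1)\log m+h_{k-j-1}(X_{s_{j+1}^a})+O(1).$$
The same holds for $b$. Since $u\in T_m$, both $(j+1)$-th boundaries come after $\sigma_j$. Conditioning on $\mathcal F_j$ and subtracting gives
$$M_j=\mathbb E[\Delta_{j+1}\mid\mathcal F_j]+O(1)=\Delta_j+O(1).$$
Also $M_k=\Delta_k$. So (a) and (b) hold with one constant $C$ that is independent of $k$ and of the parameter $B$ in Lemma B.4.

*Step 4: condition (c).* Take $B=2C+1+\beta+4\log\kappa$. By Lemma B.4, with conditional probability bounded below, the next boundaries are $\sigma_j+|y|$ and $\sigma_j+|y'|$.

If $y'=y$, then $\Delta_{j+1}=0$. Otherwise $\xi(y')\le-B+\beta$. By (4),
$$\xi(y)\ge\xi(uy)+\log P(u)-\log\kappa\ge-|\Delta_j|-2\log\kappa.$$
Hence
$$|\Delta_{j+1}|\le\xi(y')-\xi(y)+2\log\kappa\le|\Delta_j|-2C-1.$$

*Step 5: passage to the limit.* Take any subsequential weak limit of $(\Delta_j,M_j)_{j\le k}$, with its natural filtration. It satisfies the hypotheses of Lemma D.1, as one sees by testing against bounded continuous nonnegative functions of the past. The martingale property passes to the limit by the $L^5$ bound. Condition (b) passes by truncation. Conditions (a) and (c) pass by the portmanteau theorem, since their events are closed.

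Every $\Delta_j$ is either zero or at least $\alpha$ in absolute value. So zero remains absorbing, and $\Pr(\Delta_k\ne0)$ converges along the subsequence. The tightness of $\Delta_1$ does not depend on $k$, and Lemma D.1 gives the claim. ∎

**Proof of Theorem IV.3.** Fix $k$. Let $\mathcal S$ consist of the first $k$ frozen phrases under $a$ and under $b$. By Step 1 above,
$$\sum_{v\in\mathcal S}P(v)=O_P(1/m),\qquad s_k^a-t\le\frac{k\log m+O_P(1)}\alpha.$$
In particular, $s_k^a<t+l$ with probability tending to one.

Under either candidate, the actual parsing agrees with the frozen one for $k$ phrases unless a frozen phrase repeats. At each step a repetition has conditional probability $O_P(1/m)$, so this possibility is negligible.

Suppose that $s_k^a=s_k^b$. At that time both actual parsings have completed $m+k$ phrases, and their trees differ only in $\mathcal S$. They read the same text afterwards, so they agree until some phrase has a prefix in $\mathcal S$. Each phrase does so with conditional probability at most $\kappa\sum_{v\in\mathcal S}P(v)=O_P(1/m)$.

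The expected number of phrases of $\mathbf Z$ meeting $(t,t+l]$ is at most $1+l\nu_{2n}/n=o(n/\log n)$. By (5) and $n/(m\log n)=O_P(1)$, the corresponding number for $\mathbf Z^{(a)}$, divided by $m$, tends to zero in probability. So the probability that the parsings separate again by time $t+l$ tends to zero.

When they do not separate, both strings of length $t+l$ have the same number $m'$ of complete phrases and the same remainder $v$. Since $g\equiv1$, (3) shows that their probabilities are equal if $v$ is empty. Otherwise
$$\frac{Q_t(a)}{Q_t(b)}=\frac{N^a_{m'}(v)+\gamma}{N^b_{m'}(v)+\gamma},\qquad\big|N^a_{m'}(v)-N^b_{m'}(v)\big|\le k,$$
where the superscript indicates the candidate.

Each visit to a node increases its count. So at most $R\nu_{2n}$ times up to $2n$ have a nonempty remainder whose count is at most $R$. By (5), for each fixed $R$ the probability that $v$ is nonempty and $N^a_{m'}(v)\le R$ tends to zero. Therefore, for every $\epsilon>0$,
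$$\limsup_n\Pr\Big(\Big|\frac{Q_t(a)}{Q_t(b)}-1\Big|>\epsilon\Big)\le\limsup_n\Pr(s_k^a\ne s_k^b).$$
The right side tends to zero as $k\to\infty$, by Lemma D.2. This holds for all $a,b$, so $Q_t\to\mathsf U$ in probability and hence in $L^1$.

Finally, $L(P_t,Q_t)=L(P_t,\mathsf U)$ with probability tending to one, and $\mathbb E\psi(P_t)\to\Psi$ by martingale convergence. Thus $\mathcal E_n\to\Psi$. ∎
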